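\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eop}{\hspace*{\fill}\ensuremath{\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\begin{center}
{\Large\bf Honest adaptive confidence bands for the density of regression errors: optimal exponents and a critical dimension}

\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
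\end{center}

\begin{abstract}
We determine, up to logarithmic factors, how narrow an honest confidence band for the error density of a nonparametric regression can be when the regression function and the error density are smoother than assumed. Coverage is required over the following model, whose bounds are known. The regression function and the design density are $a$-H\"older on $[0,1]^d$, and the design density is bounded below. The errors are independent of the covariate, with a bounded sixth moment and an $s$-H\"older density, $s>1/2$. A single band attains the optimal width on all smoother submodels up to any prescribed order, and no interval at a single point does better. For $s\le2$ there is a critical dimension $(4s-2)a$. At or below it, extra smoothness of the error density does not improve the exponent. Above it, the band attains the minimax exponent over an explicit range of smoothness of the error density, without self-similarity or shape constraints. Such adaptation is impossible when the errors are observed directly.
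\end{abstract}

\noindent
Suppose that we observe $n$ independent copies of a pair $(X,Y)$, with $X\in[0,1]^d$ and
$$
Y=m(X)+\varepsilon .
$$
The function $m$ is unknown, and the error $\varepsilon$ is centered and independent of $X$. We want a confidence band for the density $f$ of $\varepsilon$. It should be \emph{honest}: its coverage should hold uniformly over all $a$-H\"older $m$ and all $s$-H\"older $f$. It should also be as narrow as possible when $m$ and $f$ happen to have smoothness $\alpha\ge a$ and $\beta\ge s$.

Earlier work on $f$ deals mainly with estimation from residuals. Efromovich (2005) matches an oracle who sees the errors when $d=1$, and Plancade (2009) bounds the pointwise risk. Samb (2010, 2012) asks how $d$ affects the problem. For twice differentiable functions he obtains the rate $n^{-2/5}$ if $d\le2$ and $n^{-6/(2d+11)}$ if $d\ge3$, and a normal limit under conditions on the bandwidths. We know of no result on the optimal size of honest confidence sets for $f$.

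When the errors are observed, the answer is negative. By Low (1997), an interval that is honest over $s$-H\"older densities has length at least of order $n^{-s/(2s+1)}$, even at very smooth densities. Adaptive bands therefore require that some densities be removed from the model (Gin\'e and Nickl, 2010; Hoffmann and Nickl, 2011).

We find the optimal exponent in the regression model for all $d$, $0<a\le\alpha$ and $1/2<s\le\beta$, under the assumptions of Section 2. Low's bound still holds, but in high dimension it is no longer the binding one, and adaptation to $\beta$ becomes possible. The reason is as follows. A feature of $f$ that is much narrower than the estimation error of $m$ is blurred in the residuals, and its sign may be impossible to recover. However, two residuals with close covariates are displaced by almost the same amount, so such pairs reveal the energy of the feature. One can thus certify that features are absent at a resolution where they could not be estimated.

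Several tools are borrowed. Bounding the error of $\widehat m$ by unbiased estimates of norms comes from the theory of confidence balls (Robins and van der Vaart, 2006; Carpentier, 2013), where the range $\alpha\le2a$ found below is familiar. Projection statistics and close pairs are used for the error variance by Robins et al.\ (2008) and Shen et al.\ (2020). Dobriban et al.\ (2026) and Aronow and Lopatto (2026) first remove a local polynomial, and the latter also use bumps whose squares sum to one. Chang et al.\ (2018) estimate a noise characteristic function from neighbouring observations. Our lower bounds use the second moment method (Ingster and Suslina, 2003), the induction of Dobrushin (1996) and the truncation of logarithms in Barvinok (2016).

\section{Construction of the confidence band}

The band inverts a family of tests over the model $\cP$ of Section 2. It uses the radius $B$ of that model and an integer $p$, the largest smoothness to which we wish to adapt. Put $L=\ln n$, and let $\cD$ be the set of powers of $2$ in $[n^{-3},1]$. A cube of side $\eta\in\cD$ always means a cell of the regular partition of $[0,1]^d$.

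Let $k_n=2\lceil L^2\rceil+1$ and $N=\lfloor n/(8k_n)\rfloor$. Form $2k_n$ disjoint blocks of $4N$ observations. Within a block, $\Pe_1,\ldots,\Pe_4$ denote the averages over its four quarters. If $U$ is a statistic of one block, $\med U$ is its median over $k_n$ blocks. The Chebyshev and Hoeffding inequalities give the usual median-of-means bound
\begin{equation}
\Pr\left(|\med U-\E U|>2\sd U\right)\le e^{-k_n/8}.
\label{mom}
\end{equation}

\paragraph{First step.} Let $h\in\cD$. For a cube $Q$ of side $h$, let $z_Q$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform law on $Q$ and extended by zero. Taking entrywise medians over the first $k_n$ blocks, set
$$
\widehat m_h=\sum_Q z_Q^\top\left(\med\Pe_1[z_Q(X)z_Q(X)^\top]\right)^{-1}\med\Pe_1[Yz_Q(X)].
$$
We replace $\widehat m_h$ by $0$ if it is undefined or if $\|\widehat m_h\|_\infty>2B$. The residual is $R=Y-\widehat m_h(X)$.

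\paragraph{Second step.} Fix an even Schwartz function $K$ whose Fourier transform is real, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_1=K$ and $K_t(y)=tK(ty)-\frac t2K(\frac t2y)$ for $t=2,4,8,\ldots$

Let $V_\eta\subset L_2(dx)$ consist of the functions that are polynomials of degree at most $2p$ on each cube of side $\eta$. Let $\mathcal W_\eta$ be an orthonormal basis of $V_h$ if $\eta=h$, and of $V_\eta\ominus V_{2\eta}$ if $\eta<h$. These bases are obtained by rescaling a fixed finite system to each cube of side $h$ or $2\eta$. For a finite family $\cZ$ of functions of $(X,Y)$, define
$$
S_k(\cZ)=\sum_{Z\in\cZ}\ \prod_{j=1}^k\Pe_jZ,\qquad k\in\{2,4\}.
$$
For all $h,\eta,\ell,\rho,1/t\in\cD$ and all $y\in n^{-2}\Z\cap[-n,n]$, we use the following statistics.
\begin{itemize}
\item[(a)] $\Pe_1K_t(y-R)$, and $\Pe_1R^j$ for $j=1,2,3$.
\item[(b)] $\sum_w\Pe_1[Y^iw(X)]\,\Pe_2[Y^jw(X)]$ for $i,j\ge0$, $i+j\le3$, where $w$ runs over an orthonormal basis of $V_\eta$.
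\item[(c)] $S_2(\cZ)$ and $S_4(\cZ)$ for $\cZ=\{Rw(X):w\in\mathcal W_\eta\}$, $\eta\le h$.
\item[(d)] The \emph{local energy} $S_2(\cZ)$, for
$$
\cZ=\left\{(t\ell^d)^{-1/2}\mathbf 1(X\in Q)K_t(z-R):\ Q\text{ of side }\ell,\ z\in(4t)^{-1}\Z,\ |z-y|\le\rho\right\}.
$$
\end{itemize}
A law $\wt P\in\cP$, with error density $\wt f$, is \emph{accepted} if
$$
|\med U-\E_{\wt P}U|\le2\sd_{\wt P}U
$$
for each of these statistics $U$. The medians are taken over the last $k_n$ blocks, and the functions $\widehat m_h$ are held fixed in the mean and standard deviation. The band is
$$
\mathcal C_n(y)=\left[\inf\wt f(y),\ \sup\wt f(y)\right],\qquad y\in\R,
$$
where the extrema run over the accepted laws. If there is none, $\mathcal C_n(y)=\{0\}$. The endpoints are extrema of Borel functions over sections of a Borel set, so they are universally measurable. We make no claim about the cost of computing them.

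\section{Assumptions}

For $b>0$ and $k=\lceil b\rceil-1$, let $\|\cdot\|_{(b)}$ be the maximum of the supremum norms of the derivatives of order at most $k$ and of the $(b-k)$-H\"older constants of the derivatives of order $k$. Fix $a>0$, $s>1/2$, $B\ge1$ and an integer $p\ge\max(a,s)$.

\medskip\noindent
$\bf(A_1)$ {\it The covariate has a density $g$ on $[0,1]^d$, with $g\ge1/B$ and $\|g\|_{(a)}\le B$.}

\medskip\noindent
$\bf(A_2)$ {\it The regression function satisfies $\|m\|_{(a)}\le B$.}

\medskip\noindent
$\bf(A_3)$ {\it The error is independent of $X$, with $\E\varepsilon=0$ and $\E\varepsilon^6\le B$.}

\medskip\noindent
$\bf(A_4)$ {\it The error has a density $f$ on $\R$, with $\|f\|_{(s)}\le B$.}

\medskip\noindent
The model $\cP$ consists of the laws satisfying $(A_1)$--$(A_4)$. For $\alpha\in[a,p]$ and $\beta\in[s,p]$, the submodel $\cP(\alpha,\beta)$ consists of the laws in $\cP$ that also satisfy

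\medskip\noindent
$\bf(A_5)$ {\it $\|m\|_{(\alpha)}\le B$ and $\|f\|_{(\beta)}\le B$.}

\medskip\noindent
Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed parameters. We write $x\lesssim y$ for $x\le CL^Cy$, so that \emph{this symbol hides logarithmic factors}. The symbol $\asymp$ hides constants only. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\section{Main results}

Define
$$
\gamma=\frac{\alpha}{2\alpha+d},\qquad q=\frac d{\min(\alpha,1)},\qquad
\tau=\frac{1+\gamma(q+3)}{4s+q+3},
$$
and
\begin{equation}
\kappa(\alpha,\beta)=\min\left\{\frac s{2s+1},\ \ \frac{2a\min(s,2)}{4a+d},\ \ \beta\gamma,\ \ s\max(\gamma,\tau)\right\}.
\label{kappa}
\end{equation}

\begin{thm}\label{upper}
Under $(A_1)$--$(A_4)$, for $n$ large enough,
$$
\inf_{P\in\cP}P\left(f(y)\in\mathcal C_n(y)\text{ for all }y\in\R\right)\ge1-\frac1n .
$$
The same band satisfies, for every $\alpha\in[a,p]$ and $\beta\in[s,p]$,
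$$
\sup_{P\in\cP(\alpha,\beta)}\E_P\sup_{y\in\R}|\mathcal C_n(y)|\lesssim n^{-\kappa(\alpha,\beta)} .
$$
\end{thm}

\begin{thm}\label{lower}
Suppose that $B$ exceeds a constant depending only on $p$. Fix $e\in\R$ and $c_*>1/2$. If the intervals $I_n$ satisfy $\inf_{P\in\cP}P(f(e)\in I_n)\ge c_*$, then for every $\alpha\in[a,p]$ and $\beta\in[s,p]$,
$$
\sup_{P\in\cP(\alpha,\beta)}\E_P|I_n|\gtrsim n^{-\kappa(\alpha,\beta)} .
$$
This remains true if the design is known to be uniform.
\end{thm}

The first term of (\ref{kappa}) is Low's bound. The second comes from rough components of $m$ that cannot be detected. The third comes from features of $f$ whose sign cannot be found, and the fourth from features whose presence cannot be detected. Since $\tau$ is a weighted mean of $\gamma$ and $1/(4s)$, the fourth term exceeds $s\gamma$ exactly when $s\gamma<1/4$.

If $(a,s)$ is replaced by $(\alpha,\beta)$ in the assumptions, the two theorems give the minimax exponent for known smoothness,
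$$
\kappa^*(\alpha,\beta)=\min\left\{\frac\beta{2\beta+1},\ \frac{4\alpha}{4\alpha+d},\ \beta\gamma\right\}.
$$
Honest adaptation to $(\alpha,\beta)$, up to logarithms, thus means that $\kappa(\alpha,\beta)=\kappa^*(\alpha,\beta)$.

\begin{cor}\label{crit}
Let $1/2<s\le2$.
\begin{itemize}
\item[i.] If $d\le(4s-2)a$, then $\kappa(\alpha,\beta)=\kappa^*(\alpha,s)$ for all $\alpha$ and $\beta$. Adaptation to the smoothness of $m$ is complete, and extra smoothness of $f$ does not improve the exponent.
\item[ii.] If $d>(4s-2)a$, then $\kappa(\alpha,s)=\kappa^*(\alpha,s)$ if and only if $\alpha\le2a$. Moreover, with $q=d/\min(a,1)$,
$$
\kappa(a,\beta)=\frac{a\min(\beta,\beta^*)}{2a+d},\qquad\text{where}\quad
\beta^*=s\,\frac{d/a+q+5}{4s+q+3}>s,
$$
and $\kappa(a,\beta)=\kappa^*(a,\beta)$ if and only if $\beta\le\beta^*$.
\end{itemize}
\end{cor}

The case $a=s=2$ corresponds to the smoothness assumed by Samb (2010, 2012). The optimal exponent over the whole model is then $\min\{2/5,4/(d+4)\}$. For $d\le12$ the band reaches the exponent $2/5$ as soon as $\alpha\ge d/3$. For $d>12$ no honest interval reaches it on any submodel, but the band adapts to $2\le\beta\le(3d+10)/(d+11)$. In the Lipschitz case $a=s=1$, adaptation to $\beta$ starts at $d=3$, with $\beta^*=(2d+5)/(d+7)$.

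\section{Intermediate results for the theorems}

Fix $\alpha$ and $\beta$, and put $r=n^{-\gamma}$ and $v=n^{-4a/(4a+d)}$. From now on, $h$ and $\eta_0$ are the smallest elements of $\cD$ that are not less than $n^{-1/(2\alpha+d)}$ and $n^{-2/(4a+d)}$ respectively. Comparing exponents gives $\eta_0<h$ and
\begin{equation}
r\le h^\alpha\le Cr,\quad nh^d\asymp r^{-2},\quad \eta_0^{2a}\asymp n^{-1}\eta_0^{-d/2}\asymp v,\quad r^4\le v,\quad rh^a\le C\sqrt v .
\label{rel}
\end{equation}

\subsection*{Results for the upper bound}

\begin{lem}\label{pilot}
Uniformly over $\cP(\alpha,\beta)$, we have $\|m-\widehat m_h\|_\infty\lesssim r$ outside an event of negligible probability.
\end{lem}

The next three lemmas are deterministic. They assume

\medskip\noindent
$\bf(E)$ {\it The laws $P\in\cP(\alpha,\beta)$ and $\wt P\in\cP$ are both accepted, and the regression function $m$ of $P$ satisfies the bound of Lemma \ref{pilot}.}

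\medskip\noindent
A tilde marks the quantities attached to $\wt P$. Put $\delta=m-\widehat m_h$ and $\wt\delta=\wt m-\widehat m_h$. Let $\nu$ and $\wt\nu$ be the laws of $\delta(X)$ under $P$ and of $\wt\delta(X)$ under $\wt P$. Under $(E)$, each statistic in (a)--(d) satisfies
\begin{equation}
|\E_PU-\E_{\wt P}U|\le2\sd_PU+2\sd_{\wt P}U .
\label{both}
\end{equation}

\begin{lem}\label{compare}
Under $(E)$, the statistics in (c) and (d) satisfy
$$
\E_{\wt P}S_k(\cZ)\le3\E_PS_k(\cZ)+C|\cZ|^{1/2}N^{-k/2}.
$$
\end{lem}

\begin{lem}\label{disp}
Under $(E)$, we have $\|\wt\delta\|_b^b\lesssim r^b+v$ for $2\le b\le4$. Moreover, for each $\ell\le h$ in $\cD$ there is a function $c_\ell$, constant on the cubes of side $\ell$, such that
$$
\|\wt\delta-c_\ell\|_2\lesssim r(\ell/h)^{d/q}+\sqrt v .
$$
\end{lem}

\begin{lem}\label{moments}
Under $(E)$, the moments $\nu_j,\wt\nu_j$ of $\nu,\wt\nu$ satisfy $|\nu_1-\wt\nu_1|\lesssim n^{-1/2}$, and $|\nu_j-\wt\nu_j|\lesssim n^{-1/2}+v$ for $j=2,3$.
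\end{lem}

\subsection*{Results for the lower bound}

Here the design is uniform. Fix an integer $k_0>4/(\gamma(2\beta-1))$. Let $\Omega$ be an even Schwartz function with $|\Omega''(0)|=1$, whose Fourier transform is nonnegative and supported in $\{1\le|\omega|\le1+1/k_0\}$. Let $\chi$ be smooth, supported in $[-1/2,1/2]$ and equal to $1$ near $0$. For an amplitude $A\to0$ and a frequency $T$ lying between two positive powers of $n$, set
$$
u(y)=\frac A{T^2}\frac{d^2}{dy^2}\left[\chi(y-e)\Omega(T(y-e))\right],\qquad
u^\circ(y)=A\sum_{j\in\Z}\Omega''(T(y-e-2j)).
$$
Then $\int u=\int yu(y)dy=0$, $|u(e)|=A$ and $\|u\|_{(b)}\le CAT^b$. The difference $u-u^\circ$ is uniformly negligible on $[e-3/2,e+3/2]$. By Poisson summation,
\begin{equation}
u^\circ(y)=\sum_\omega u_\omega e^{i\omega y},\qquad |u_\omega|\le \frac{CA}T,\qquad \omega\in\pi\Z,\quad T\le|\omega|\le\Big(1+\frac1{k_0}\Big)T .
\label{fourier}
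\end{equation}
With $J=[e-1,e+1)$, it follows that $\int_Ju^\circ=0$, $\|u^\circ\|_\infty\le CA$ and $\int_J(u^\circ)^2\le CA^2/T$.

A \emph{field of range $\eta\in\cD$} is a finite sum $M=\sum_j\zeta_j\psi_j$, where the $\zeta_j$ are independent standard normal variables and each $\psi_j$ is continuous, with a support of diameter at most $4\eta$ in the maximum norm. Let $\varphi_\vartheta$ be the $N(0,\vartheta)$ density. Choose $c_0\in(0,1/4)$ such that $\varphi_\vartheta(y-w)\ge c_0$ for $y\in J$, $|w|\le1$ and $\vartheta\in[1/4,2]$. Given a field $M$, a variance $\vartheta\in[1/2,2]$ and $z\in\{-1,0,1\}$, we define two mixtures.
\begin{itemize}
\item $\bP_z$ is the law of the regression sample when $f=\varphi_\vartheta+zu$ and $m$ is the sum of two independent copies of $M$.
\item $\bQ_z$ is the law of $(X_i,V_i)_{i\le n}$ when, given $M$, the pairs are independent and $X_i$ is uniform. Given also $X_i$, the variable $V_i$ has density $c_0+zu^\circ(y-M(X_i))$ on $J$, and equals an extra symbol $\dagger$ with probability $1-2c_0$.
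\end{itemize}

\begin{lem}\label{reduce}
Let $M$ have range $\eta$. Suppose that $\|M\|_\infty\to0$ in probability and that $(n\eta^d+L)\sup_x\Var M(x)=o(L^{-2})$. Then $\TV(\bP_z,\bP_{z'})\le\TV(\bQ_z,\bQ_{z'})+o(1)$.
\end{lem}

\begin{lem}\label{chisq}
Let $M$ have range $\eta$, and let $M'$ be an independent copy. For each cube $Q$ of side $\eta$, put
$$
\xi_Q=\frac{2n}{c_0}\sum_\omega|u_\omega|^2\int_Qe^{i\omega(M(x)-M'(x))}dx,
$$
so that $\xi_Q$ is real and $|\xi_Q|\le Cn\eta^dA^2/T$. Suppose that $n\eta^dA^2/T\to0$, $T^2\inf_x\Var M(x)\ge cL^2$ and $\sum_Q\E\xi_Q^2\to0$. Then $\TV(\bQ_{\pm1},\bQ_0)\to0$.
\end{lem}

Let $\psi$ be the convolution of $\prod_{i\le d}(1-|x_i|)_+$ with a smooth even probability density supported in $[-1,1]^d$. Then $\sum_{j\in\Z^d}\psi(x-j)=1$ and $\sum_jj\psi(x-j)=x$. For $\lambda\in(0,1]$, put
$$
G_\lambda(x)=\sum_j\zeta_j\psi(x/\lambda-j),\qquad\sigma_\lambda=\lambda^\alpha/L^2 .
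$$
If $\lambda\ge n^{-C}$, then $\max_j|\zeta_j|=O_P(\sqrt L)$, and so $\|\sigma_\lambda G_\lambda\|_{(\alpha)}\to0$ in probability. We also have
\begin{equation}
\Var\sum_{i=1}^k\omega_iG_\lambda(x_i)\ge\frac ck\Big(\sum_{i=1}^k\omega_i\Big)^2,\qquad
\Var\sum_{i=1}^2\omega_iG_\lambda(x_i)\ge c\,\omega_1^2\min\Big(1,\frac{|x_1-x_2|^2}{\lambda^2}\Big).
\label{field}
\end{equation}
Indeed, the variance is $\sum_jb_j^2$ with $b_j=\sum_i\omega_i\psi(x_i/\lambda-j)$, and at most $Ck$ of the $b_j$ are nonzero. The two bounds follow by applying the Cauchy--Schwarz inequality to $\sum_jb_j=\sum_i\omega_i$ and, when $k=2$, to $\sum_jb_j(j-x_2/\lambda)=\omega_1(x_1-x_2)/\lambda$.

\begin{lem}\label{sign}
If $M=\sigma_hG_h$, $T=L^3/r$ and $A=T^{-\beta}/L$, then $\TV(\bQ_1,\bQ_{-1})\to0$.
\end{lem}

\noindent The seven lemmas are proved in the appendix.

\section{Proofs of the main results}

\subsection*{Proof of Theorem \ref{upper}}

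The number of statistics is polynomial in $n$. Conditioning on the first step and using (\ref{mom}), we see that the true law is accepted outside an event of negligible probability. This proves coverage. The width never exceeds $B$, so by Lemma \ref{pilot} it remains to show that $(E)$ implies
\begin{equation}
\|f-\wt f\|_\infty\lesssim n^{-s/(2s+1)}+v^{\min(s,2)/2}+r^\beta+\min(r^s,n^{-s\tau}).
\label{goal}
\end{equation}

Put $f_t=f*K_t$ and $\wt f_t=\wt f*K_t$, so that $f-\wt f=\sum_t(f_t-\wt f_t)$. All moments of $K_t$ vanish for $t\ge2$, whence
\begin{equation}
\|f_t\|_\infty\le Ct^{-\beta},\qquad\|\wt f_t\|_\infty\le Ct^{-s}.
\label{LP}
\end{equation}
We shall use Bernstein's inequality $\|\phi'\|_\infty\le2t\|\phi\|_\infty$, valid for bounded $\phi$ with spectrum in $[-2t,2t]$. By $(A_3)$, the functions $\wt f_t$, $f_t*\nu$ and $\wt f_t*\wt\nu$ are $O(tn^{-6})$ outside $[-n,n]$.

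By Lemma \ref{disp}, there is a positive power $\Lambda$ of $L$ such that
\begin{equation}
\|\wt\delta\|_2\le\Lambda(r+\sqrt v),\qquad\|\wt\delta-c_\ell\|_2\le\Lambda\left(r(\ell/h)^{d/q}+\sqrt v\right).
\label{Lam}
\end{equation}
Let $t_{\max}=\min\{n^{1/(2s+1)},(\Lambda^2\sqrt v)^{-1}\}$. By (\ref{LP}), the frequencies $t>t_{\max}$ contribute at most $Ct_{\max}^{-s}$, which is within (\ref{goal}). There are $O(L)$ other frequencies, and we bound each of them.

\paragraph{Case 1: $t\le t_{\max}$ and $t\le(\Lambda^2r)^{-1}$.}
The statistic $\Pe_1K_t(y-R)$ has mean $f_t*\nu(y)$ under $P$ and standard deviation at most $C\sqrt{t/N}$, and similarly under $\wt P$. These means are $Ct$-Lipschitz in $y$. Hence (\ref{both}) gives
$$
\|f_t*\nu-\wt f_t*\wt\nu\|_\infty\lesssim\sqrt{t/n}.
$$
By (\ref{Lam}), $t\int|x|d\wt\nu(x)\le1/4$. So $\phi=f_t-\wt f_t$ satisfies $\|\phi-\phi*\wt\nu\|_\infty\le\|\phi\|_\infty/2$, and therefore
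$$
\|f_t-\wt f_t\|_\infty\le2\|\phi*\wt\nu\|_\infty\lesssim\sqrt{t/n}+\|f_t*(\nu-\wt\nu)\|_\infty .
$$
Let $b=\min\{\max(\beta,2),4\}$ and $k=\lceil b\rceil-1$. The Taylor expansion of $f_t(y-x)$ to order $k$ in $x$ has a remainder bounded by $Ct^{-\beta}\min(|tx|^k,|tx|^{k+1})\le Ct^{-\beta}|tx|^b$. Lemmas \ref{disp} and \ref{moments} yield
$$
\|f_t*(\nu-\wt\nu)\|_\infty\lesssim t^{1-\beta}n^{-1/2}+\sum_{2\le j\le k}t^{j-\beta}(n^{-1/2}+v)+t^{b-\beta}(r^b+v).
$$
The first term is at most $\sqrt{t/n}\le n^{-s/(2s+1)}$, because $\beta>1/2$. In the sum we have $j<\beta$. If $\beta\le2$, the last term is $O(r^\beta+v^{\beta/2})$, because $t\le(r+\sqrt v)^{-1}$. If $\beta>2$, it is $O(r^\beta+v)$, because $r^4\le v$. All these terms are within (\ref{goal}).

\paragraph{Case 2: $(\Lambda^2r)^{-1}<t\le t_{\max}$.}
Here $\sqrt v<r$ and $\|f_t\|_\infty\lesssim r^\beta$, so it suffices to bound $\mu=\|\wt f_t\|_\infty$. This supremum is attained at some $y_0$, and we may assume that $|y_0|\le n$.

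Let $\ell$ be the largest power of $2$ with $r(\ell/h)^{d/q}\le(\Lambda^2t)^{-1}$. Then $\ell<h$, and $t\le v^{-1/2}$ gives $\ell\gtrsim n^{-2}$, so $\ell\in\cD$. Take $\rho\in\cD$ with $\Lambda^3r\le\rho<2\Lambda^3r$, and a grid point $y$ within $n^{-2}$ of $y_0$. Let $\cZ$ be the corresponding family in (d). Since $t\rho\ge\Lambda$, (\ref{rel}) gives
$$
|\cZ|\le C\ell^{-d}t\rho\lesssim nr^2(tr)^{q+1}.
$$
Under $P$,
\begin{equation}
\E_PS_2(\cZ)=\frac1{t\ell^d}\sum_{Q,z}\left(\int_Qf_t(z-\delta(x))g(x)dx\right)^2\le C\rho t^{-2\beta}.
\label{energy}
\end{equation}

We now bound the same mean from below under $\wt P$. By (\ref{Lam}), $\|\wt\delta-c_\ell\|_2=o(1/t)$ and $\|c_\ell\|_2=o(\rho)$. Write $c_Q$ for the value of $c_\ell$ on $Q$. By Markov's inequality and $(A_1)$, at least half of the cubes satisfy
$$
\int_Q|\wt\delta-c_Q|\,\wt g\le\frac1{8t}\int_Q\wt g,\qquad|c_Q|\le\frac\rho2 .
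$$
For such a cube, choose $z\in(4t)^{-1}\Z$ within $1/(8t)$ of $y_0+c_Q$. Then $|z-y|\le\rho$. As $\wt f_t$ is $2t\mu$-Lipschitz,
$$
\left|\int_Q\wt f_t(z-\wt\delta(x))\wt g(x)dx\right|\ge\frac\mu2\int_Q\wt g\ge c\mu\ell^d .
$$
Hence $\E_{\wt P}S_2(\cZ)\ge c\mu^2/t$. Lemma \ref{compare} and (\ref{energy}) now give
$$
\mu^2\lesssim rt^{1-2\beta}+\frac{t|\cZ|^{1/2}}n\lesssim r^{2\beta}+n^{-1/2}(tr)^{(q+3)/2}.
$$
Together with (\ref{LP}), this shows that
$$
\mu\lesssim r^\beta+\min\left\{t^{-s},\ n^{-1/4}(tr)^{(q+3)/4}\right\}.
$$
The two terms in the minimum cross at $t=n^\tau$, so the minimum is at most $n^{-s\tau}$. It is also at most $t^{-s}\lesssim r^s$. This proves (\ref{goal}). \eop

\subsection*{Proof of Theorem \ref{lower}}

Consider two priors on $m$, paired with fixed error densities $f_0$ and $f_1$. Suppose that, with prior probability tending to one, the first pair gives a law in $\cP(\alpha,\beta)$ and the second a law in $\cP$. Suppose also that the total variation between the two mixtures tends to zero. Under the first mixture, $I_n$ then contains both $f_0(e)$ and $f_1(e)$ with probability at least $2c_*-1-o(1)$. Hence
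$$
\sup_{P\in\cP(\alpha,\beta)}\E_P|I_n|\ge c|f_0(e)-f_1(e)|.
$$
We apply this once for each term of (\ref{kappa}).

Take $B$ so large that, for $\vartheta\in[1/2,2]$, the sixth moment of $\varphi_\vartheta$ and its H\"older norms of order at most $p$ do not exceed $B/2$. Then $\varphi_\vartheta\pm u$ is a density satisfying $(A_3)$ and $(A_4)$ if $AT^s\to0$. It also satisfies the bound in $(A_5)$ if $AT^\beta\to0$. We take $\vartheta=1$ except for the second term.

\paragraph{First term.} This is Low's argument. Let $m=0$, $T=n^{1/(2s+1)}$, $A=T^{-s}/L$, $f_0=\varphi_1$ and $f_1=\varphi_1+u$. Then $n\chi^2(f_1,f_0)\le CnA^2/T\to0$, and the separation is $A\gtrsim n^{-s/(2s+1)}$.

\paragraph{Second term.} Choose $\vartheta_0\in\{1,2\}$ different from $e^2$. The first pair is $m=0$, $f_0=\varphi_{\vartheta_0}$. For the second, put
$$
\sigma=\frac{\eta_0^a}L,\qquad M=\frac{\sigma G_{\eta_0}}{(2\Var G_{\eta_0})^{1/2}},\qquad
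\vartheta=\vartheta_0-\sigma^2,\qquad T=\frac L\sigma,\qquad A=\frac{T^{-s}}L .
$$
The variance of $G_{\eta_0}(x)$ is a smooth positive periodic function of $x/\eta_0$. So $M$ has range $\eta_0$, and $\|M\|_{(a)}\to0$ in probability. We have $A^2/T\le\sigma^2$, $n\eta_0^d\sigma^2\le C\eta_0^{d/2}$, and
$$
\sum_Q\E\xi_Q^2\le Cn^2\eta_0^d\sigma^4\le CL^{-4}.
$$
Lemmas \ref{reduce} and \ref{chisq} give $\TV(\bP_{\pm1},\bP_0)\to0$.

Under $\bP_0$, the function $m$ has constant variance $\sigma^2$. Given the design, the responses are therefore $N(0,\vartheta_0I+\Gamma_0)$, where $\Gamma_0$ has zero diagonal and $\E\|\Gamma_0\|_F^2\le Cn^2\eta_0^d\sigma^4\to0$. The Kullback--Leibler divergence of this law from $N(0,\vartheta_0I)$ is at most $C\|\Gamma_0\|_F^2$ when $\|\Gamma_0\|_F\le1/2$. Thus both $\bP_1$ and $\bP_{-1}$ approach the law given by the first pair. For one of the two signs, the separation is
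$$
A+|\varphi_{\vartheta_0-\sigma^2}(e)-\varphi_{\vartheta_0}(e)|\gtrsim v^{s/2}+v,
$$
since the derivative of $\varphi_\vartheta(e)$ in $\vartheta$ vanishes only at $\vartheta=e^2$.

\paragraph{Third term.} Take $M$, $T$ and $A$ as in Lemma \ref{sign}. Since $nh^d\sigma_h^2\le CL^{-4}$, Lemma \ref{reduce} applies, and $\TV(\bP_1,\bP_{-1})\to0$. Both priors concentrate on $\cP(\alpha,\beta)$, and the separation is $2A\gtrsim r^\beta$.

\paragraph{Fourth term.} Let $T=L^3n^{\max(\gamma,\tau)}$ and $A=T^{-s}L^{-C_1}$, where $C_1$ is a large constant. Put $\lambda=h$ if $\alpha\ge1$, and $\lambda=(L^3/T)^{1/\alpha}$ if $\alpha<1$. In both cases
$$
\lambda\le h,\qquad T\sigma_\lambda\ge L,\qquad\left(\frac\lambda{T\sigma_\lambda}\right)^d\lesssim h^d(Tr)^{-q}.
$$
Let $M=\sigma_hG_h+\sigma_\lambda G_\lambda$, the two fields having independent coefficients. It has range $h$ and satisfies the conditions of Lemma \ref{reduce}. Also $nh^dA^2/T\le Cr^{2s-1}\to0$.

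Apply the first bound of (\ref{field}) to $G_h$ and the second to $G_\lambda$. For frequencies $\omega,\omega'$ as in (\ref{fourier}), this gives
$$
\Var\left(\omega M(x)+\omega'M(x')\right)\ge c\sigma_h^2(\omega+\omega')^2+cT^2\sigma_\lambda^2\min\left(1,|x-x'|^2/\lambda^2\right).
$$
Therefore
\begin{align*}
\sum_Q\E\xi_Q^2&\le\frac{Cn^2A^4}{T^4}\sum_{\omega,\omega'}\iint\exp\left\{-\Var\left(\omega M(x)+\omega'M(x')\right)\right\}dx\,dx'\\
&\le\frac{Cn^2A^4}{T^4}\,\frac T{\sigma_h}\left\{\left(\frac\lambda{T\sigma_\lambda}\right)^d+e^{-cL^2}\right\}
\lesssim nA^4(Tr)^{-q-3}\le L^{-4C_1}.
\end{align*}
The last inequality holds because $T\ge n^\tau$. The hidden power of $L$ does not depend on $C_1$, so the sum tends to zero when $C_1$ is large. Lemmas \ref{reduce} and \ref{chisq} give $\TV(\bP_1,\bP_0)\to0$. The prior of $\bP_0$ concentrates on $\cP(\alpha,\beta)$, and that of $\bP_1$ on $\cP$. The separation is $A\gtrsim n^{-s\max(\gamma,\tau)}$. \eop

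\subsection*{Proof of Corollary \ref{crit}}

For $s\le2$ we have $\kappa^*(\alpha,s)=s\min\{1/(2s+1),\gamma\}$ and $\kappa(\alpha,s)=\min\{\kappa^*(\alpha,s),2as/(4a+d)\}$. These are equal exactly when $d\le(4s-2)a$ or $\alpha\le2a$. If $d\le(4s-2)a$, then $4s\gamma\ge1$, so $\tau\le\gamma$ and $\kappa$ does not depend on $\beta$. This proves (i) and the first claim of (ii).

Now let $d>(4s-2)a$ and $\alpha=a$. Then $\gamma<\tau<1/(4s)$, and $\tau$ decreases with $q$. Put $D=d/a\le q$, so that $\gamma=1/(D+2)$. We get $\tau\le(2+\gamma)/(D+5)<2/(D+4)$. Hence $s\tau$ is smaller than the first two terms of both $\kappa(a,\beta)$ and $\kappa^*(a,\beta)$. It follows that $\kappa(a,\beta)=\min(\beta\gamma,s\tau)$, which equals $\kappa^*(a,\beta)$ if and only if $\beta\le s\tau/\gamma=\beta^*$. \eop

\section*{Appendix: Proofs of the intermediate results}

\subsection*{Proof of Lemma \ref{pilot}}

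The matrix $h^{-d}\E[z_Qz_Q^\top]$ has its eigenvalues in $[1/B,B]$, and $h^{-d}\E[Yz_Q]$ is bounded. The entries of their empirical versions have variance at most $C/(Nh^d)\lesssim r^2$. By (\ref{mom}), outside an event of negligible probability, the errors of all the medians are $\lesssim r$. The expression defining $\widehat m_h$ is then within $\lesssim r$, in supremum norm, of the $L_2(g)$ projection of $m$ on the piecewise polynomials of degree at most $p$. This projection is bounded in supremum norm and reproduces polynomials on each cube, so it is within $Ch^\alpha$ of $m$. In particular, $\widehat m_h$ is not replaced by $0$. \eop

\subsection*{Proof of Lemma \ref{compare}}

Under any law in $\cP$, the covariance matrix $\Sigma$ of $(Z)_{Z\in\cZ}$ satisfies $\Sigma\preceq CI$. In (c), this holds because $g$ and $\E[R^2|X]$ are bounded and the $w$ are orthonormal. In (d), the cubes are disjoint, the conditional density of $R$ is at most $B$, and
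$$
\int\Big(\sum_zb_zK_t(z-y)\Big)^2dy\le\|K_t\|_1\sup_y\sum_z|K_t(z-y)|\ \sum_zb_z^2\le Ct\sum_zb_z^2 .
$$
Let $\theta_Z=\E Z$. Then $\E S_k=\sum_Z\theta_Z^k$ and $\E S_k^2=\sum_{Z,Z'}(\theta_Z\theta_{Z'}+\Sigma_{ZZ'}/N)^k$. The entrywise $i$th power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes i}$, so its norm is at most $C^i$. Since $2k-2\ge k$,
$$
\Var S_k\le C\sum_Z\sum_{i=1}^k\frac{\theta_Z^{2k-2i}}{N^i}
\le C\sum_Z\left(\frac{\theta_Z^{2k-2}}N+\frac1{N^k}\right)
\le C\frac{(\E S_k)^{2-2/k}}N+C\frac{|\cZ|}{N^k}.
$$
Young's inequality gives $\sd S_k\le\frac14\E S_k+C|\cZ|^{1/2}N^{-k/2}$. Substituting this in (\ref{both}), for $P$ and for $\wt P$, proves the lemma. \eop

\subsection*{Proof of Lemma \ref{disp}}

Let $D_\eta$ be the orthogonal projection on the span of $\mathcal W_\eta$. It acts cube by cube and is bounded in supremum norm. Let $\eta<h$. On a cube of side $2\eta$, the functions $\delta$ and $g$ are within $C\eta^\alpha$ and $C\eta^a$ of polynomials of degree at most $p$, and $D_\eta$ annihilates the product of these polynomials. Hence, by (\ref{rel}),
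$$
\|D_\eta(\delta g)\|_\infty\le C(\eta^\alpha+\|\delta\|_\infty\eta^a)\lesssim\eta^\alpha+\sqrt v .
$$
The final bound also holds for $\eta=h$, because $\|\delta\|_\infty\lesssim r$.

Put $F=\wt\delta\,\wt g$ and $F_\eta=D_\eta F$. Since $|\wt\delta|\le3B$, the same argument gives
$$
\|F_h\|_\infty\le C,\qquad\|F_\eta\|_\infty\le C\eta^a\ \ (\eta<h),\qquad
\Big\|F-\sum_{\eta_0\le\eta\le h}F_\eta\Big\|_\infty\le C\sqrt v .
$$
Norms are equivalent in finite dimension, so the statistics in (c) satisfy $\|F_\eta\|_k^k\asymp\eta^{d(1-k/2)}\E_{\wt P}S_k$, and likewise for $\delta g$ under $P$. For $\eta_0\le\eta\le h$, Lemma \ref{compare} and (\ref{rel}) then yield
$$
\|F_\eta\|_2^2\lesssim\eta^{2\alpha}+v,\qquad\|F_\eta\|_4^4\lesssim\eta^{4\alpha}+v^2+n^{-2}\eta^{-3d/2}.
$$

There are $O(L)$ scales, so the first claim follows if $\|F_\eta\|_b^b\lesssim r^b+v$ for each of them. If $\eta^{2\alpha}\le v$, this holds because $F_\eta$ is bounded. Suppose that $\eta^{2\alpha}>v$. Define $\eta_*<h$ by $n^{-2}\eta_*^{-3d/2}=\eta_*^{2\alpha+2a}$, and put $x_*=\eta_*^{2\alpha+a(b-2)}$. For $\eta\le\eta_*$,
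$$
\|F_\eta\|_b^b\le\|F_\eta\|_2^2\,\|F_\eta\|_\infty^{b-2}\lesssim x_* .
$$
For $\eta>\eta_*$, H\"older's inequality gives
$$
\|F_\eta\|_b^b\le\|F_\eta\|_2^{4-b}\|F_\eta\|_4^{2b-4}\lesssim\eta^{\alpha b}+\eta^{\alpha(4-b)}\left(n^{-2}\eta^{-3d/2}\right)^{b/2-1}.
$$
The last term is monotone in $\eta$. It equals $x_*$ at $\eta_*$ and is $O(r^b)$ at $h$. It remains to check that $x_*\le r^b+v$. We have
$$
-\frac{\ln x_*}{\ln n}=\frac{8\alpha+4a(b-2)}{4\alpha+4a+3d}
\ge\frac{2\alpha b+4a}{(4\alpha+2d)+(4a+d)}\ge\min\left\{b\gamma,\frac{4a}{4a+d}\right\},
$$
since the two numerators differ by $2\alpha(4-b)+4a(b-3)\ge2a(b-2)\ge0$.

For the second claim, let a bar denote averaging over the cubes of side $\ell$. As $F_\eta$ is a polynomial on each cube of side $\eta$, we have $\|F_\eta-\bar F_\eta\|_2\le C\min(1,\ell/\eta)\|F_\eta\|_2$. Since $d/q=\min(\alpha,1)$, we also have $\min(1,\ell/\eta)\eta^\alpha\le h^\alpha(\ell/h)^{d/q}$. Summing over $\eta$ gives
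$$
\|F-\bar F\|_2\lesssim r(\ell/h)^{d/q}+\sqrt v .
$$
Let $c_\ell$ be $\bar F$ divided by the average of $\wt g$ on the same cube. Then
$$
\|\wt\delta-c_\ell\|_2\le C\|F-\bar F\|_2+C\ell^{\min(a,1)}\|F\|_2,
$$
and $\|F\|_2\lesssim r+\sqrt v$. If $a\ge1$, use $r\ell\le r(\ell/h)^{d/q}$. If $a<1$, use $r\ell^a\le C\sqrt v$. \eop

\subsection*{Proof of Lemma \ref{moments}}

For a law in $\cP$ and $i\le3$, the function $\mu_i(x)=g(x)\E[Y^i|X=x]$ satisfies $\|\mu_i\|_{(a)}\le C$. Put $\theta_{ij}=\int\mu_i\mu_j$, and consider the statistic (b) with $\eta=\eta_0$. Its mean is the inner product of the projections of $\mu_i$ and $\mu_j$ on $V_{\eta_0}$, which is $\theta_{ij}+O(\eta_0^{2a})$. By $(A_3)$, the vectors $(Y^iw(X))_w$ have means of bounded norm and covariance matrices $\preceq CI$. So the variance of the statistic is at most $C(N^{-1}+\eta_0^{-d}N^{-2})$. By (\ref{both}), $|\theta_{ij}-\wt\theta_{ij}|\lesssim n^{-1/2}+v$.

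Now $\theta_{00}\ge1$, and
$$
\theta_{00}\E\varepsilon^2=\theta_{20}-\theta_{11},\qquad
\theta_{00}\E\varepsilon^3=\theta_{30}-\theta_{21}-2\theta_{10}\E\varepsilon^2 .
$$
The second and third error moments under $P$ and $\wt P$ therefore differ by $\lesssim n^{-1/2}+v$. By (\ref{both}), the first three moments of $R$ differ by $\lesssim n^{-1/2}$. The lemma follows from
$$
\E R=\nu_1,\qquad\E R^2=\nu_2+\E\varepsilon^2,\qquad\E R^3=\nu_3+3\nu_1\E\varepsilon^2+\E\varepsilon^3 .
$$
\eop

\subsection*{Proof of Lemma \ref{reduce}}

We construct a randomization, not depending on $z$, that maps $\bQ_z$ to within $o(1)$ of $\bP_z$. Let $M$ be the unobserved field of $\bQ_z$. Draw an independent copy $M_1$, and put $m=M_1+M$. The Gaussian fields $m$ and $M_1-M$ are independent.

Let $\Gamma$ be the covariance matrix of $M_1-M$ at the design points. With probability tending to one, every cube of side $\eta$ contains at most $C(n\eta^d+L)$ design points. Bounding row sums then gives $\Gamma\preceq L^{-2}I$. Off this event the randomization is arbitrary. On it, draw $\zeta\sim N(0,L^{-2}I-\Gamma)$ and set
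$$
W_i=2M_1(X_i)+\zeta_i=m(X_i)+(M_1-M)(X_i)+\zeta_i .
$$
These variables can be computed without knowing $M$. Given $m$ and the design, they are independent $N(m(X_i),L^{-2})$. Let $\bar W_i$ be the point of $[-1,1]$ closest to $W_i$.

If $V_i\ne\dagger$, let $Y_i$ be $V_i+M_1(X_i)$, reduced modulo $2$ into $J$. Otherwise draw $Y_i$ from the density
$$
\frac{\varphi_{\vartheta-L^{-2}}(y-\bar W_i)-c_0\mathbf 1(y\in J)}{1-2c_0}.
$$
Given $(M,M_1,\zeta)$ and the design, the $Y_i$ are independent with densities
$$
\varphi_{\vartheta-L^{-2}}(y-\bar W_i)+z\mathbf 1(y\in J)u^\circ(y-m(X_i)).
$$
They remain independent given only $m$ and the design, the first term being replaced by its conditional mean. If $\|m\|_\infty\le1/2$, then $\bar W_i\ne W_i$ has probability at most $2e^{-L^2/8}$. The density of $Y_i$ is then at negligible $L_1$ distance from $(\varphi_\vartheta+zu)(y-m(X_i))$. Summing these distances over $i$ completes the proof. \eop

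\subsection*{Proof of Lemma \ref{chisq}}

The second moment formula for mixtures and Parseval's identity give
$$
1+\chi^2(\bQ_{\pm1},\bQ_0)=\E\Big(1+\frac1n\sum_Q\xi_Q\Big)^n\le\E\exp\sum_Q\xi_Q .
$$
Group the cubes according to their position modulo $6$ in each coordinate. Within each of the $6^d$ groups, the $\xi_Q$ are independent. By H\"older's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\ln\E\exp\sum_Q\xi_Q\le6^{-d}\sum_Q\ln\E\exp(6^d\xi_Q)\le\sum_Q\E\xi_Q+6^d\sum_Q\E\xi_Q^2 .
$$
The first sum is negligible, because $\E e^{i\omega(M(x)-M'(x))}\le e^{-cL^2}$ for $|\omega|\ge T$. The second tends to zero by assumption. \eop

\subsection*{Proof of Lemma \ref{sign}}

The two mixtures may both be far from $\bQ_0$, so we compare them directly. Condition each coefficient of $M$ on $|\zeta_j|\le L$. The coefficients remain independent, and their joint law changes by a negligible amount in total variation. We work with these conditioned mixtures. Write $M_\zeta$ for the field with coefficients $\zeta$, and set
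$$
w_i(\zeta)=c_0^{-1}u^\circ(V_i-M_\zeta(X_i))\quad\text{if }V_i\neq\dagger,\qquad w_i(\zeta)=0\quad\text{otherwise}.
$$
For fixed data and complex $z$, define
$$
F_Q=\prod_{i:X_i\in Q}(1+zw_i(\zeta)),\qquad \Xi(z)=\E_\zeta\prod_QF_Q=\sum_k\Xi_kz^k,
$$
where $Q$ runs over the cubes of side $h$. Then $\Xi(\pm1)$ is the density of $\bQ_{\pm1}$ with respect to $\bQ_0$, and
$$
\TV(\bQ_1,\bQ_{-1})=\E_{\bQ_1}\left(1-\Xi(-1)/\Xi(1)\right)_+ .
$$
It suffices to prove that $\Xi(-1)/\Xi(1)\to1$ in $\bQ_1$-probability.

\paragraph{Step 1: each factor is close to one.} Put $\theta=r^{\beta-1/2}$, so that $A\le\theta$ and $nh^dA^2/T\le C\theta^2$. Fix $Q$ and $\zeta$, and condition on the field that generates the data. The variables $\mathbf 1(X_i\in Q)w_i(\zeta)$ are then independent and bounded by $C\theta$. Since $\int_Ju^\circ=0$, their means and their second moments are both $O(h^dA^2/T)$. Bernstein's exponential inequality shows that, outside an event of negligible probability,
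$$
\Big|\sum_{X_i\in Q}w_i(\zeta)\Big|\le\theta L^2,\qquad\sum_{X_i\in Q}w_i(\zeta)^2\le\theta^2L^2 .
$$
These sums depend on a bounded number of coefficients, with Lipschitz constants polynomial in $n$. A union bound over a net of polynomial size extends the two bounds, with a factor $2$, to all $Q$ and all $\zeta$ with $\max_j|\zeta_j|\le L$. Fix data for which this holds, and let $\varrho=\theta^{-1/2}$. Since $|\ln(1+x)-x|\le|x|^2$ for $|x|\le1/2$, we get $|F_Q-1|\le\epsilon_n$ for all $Q$, $\zeta$ and $|z|\le\varrho$, where $\epsilon_n=C\theta^{1/2}L^2\to0$.

\paragraph{Step 2: $\Xi$ has no zero in $|z|\le\varrho$.} Call two cubes adjacent if the restrictions of $M$ to them share a coefficient. The degrees of this graph are bounded by a constant $\Delta\ge2$. For a set $S$ of cubes, let $\Xi_S=\E_\zeta\prod_{Q\in S}F_Q$. We show by induction on $|S|$ that $\Xi_S\neq0$ and that $|\Xi_{S\cup\{Q\}}/\Xi_S-1|\le1/2$ for $Q\notin S$.

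Expand the product in the variables $F_{Q'}-1$, and group the terms containing $Q$ by the connected component $\mathcal A$ of $Q$. By independence,
$$
\Xi_{S\cup\{Q\}}-\Xi_S=\sum_{\mathcal A}\E_\zeta\Big[\prod_{Q'\in\mathcal A}(F_{Q'}-1)\Big]\,\Xi_{S\setminus\mathcal A^+}.
$$
Here $\mathcal A$ runs over the connected subsets of $S\cup\{Q\}$ containing $Q$, and $\mathcal A^+$ is $\mathcal A$ together with its neighbours. The induction hypothesis gives $\Xi_S\ne0$ and $|\Xi_{S\setminus\mathcal A^+}|\le2^{(\Delta+1)|\mathcal A|}|\Xi_S|$. There are at most $\Delta^{2k}$ sets $\mathcal A$ of size $k$. Hence
$$
|\Xi_{S\cup\{Q\}}/\Xi_S-1|\le\sum_{k\ge1}(\Delta^22^{\Delta+1}\epsilon_n)^k\le\frac12,
$$
which closes the induction.

Consequently $H=\ln\Xi=\sum_{k\ge1}H_kz^k$ is analytic on $|z|\le\varrho$, with $|\mathrm{Re}\,H|\le h^{-d}\ln2\le n$. Taking Fourier coefficients of $\mathrm{Re}\,H$ on the circle gives $|H_k|\le2n\varrho^{-k}$. As $\varrho=n^{\gamma(2\beta-1)/4}$, the choice of $k_0$ ensures that $\sum_{k>k_0}|H_k|\to0$.

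\paragraph{Step 3: the odd coefficients of low order are negligible.} Let $k\le k_0$ be odd. By (\ref{fourier}), $\Xi_k$ is a sum of polynomially many bounded multiples of terms
$$
\E_\zeta\exp\Big(-i\sum_{j=1}^k\omega_jM_\zeta(X_{i_j})\Big),\qquad T\le|\omega_j|\le(1+1/k_0)T .
$$
The numbers of positive and negative $\omega_j$ differ, so $|\sum_j\omega_j|\ge T/2$. By (\ref{field}), the unconditioned Gaussian expectation is at most $e^{-cT^2\sigma_h^2}\le e^{-cL^2}$. Conditioning changes it by a negligible amount. Thus $\Xi_k$ is negligible.

The coefficient $H_k$ is a fixed linear combination of products $\Xi_{j_1}\cdots\Xi_{j_l}$ with $j_1+\cdots+j_l=k$. Each product has an odd index, and $|\Xi_j|\le n^j$ for all $j$. So $H_k$ is negligible too. Together with Step 2, this gives
$$
H(1)-H(-1)=2\sum_{k\text{ odd}}H_k\to0,
$$
uniformly over the data fixed in Step 1. \eop

\section*{References}
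\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Barvinok, A. (2016). {\it Combinatorics and Complexity of Partition Functions}. Springer.
\item Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. {\it Electron. J. Stat.} 7.
\item Chang, J., Delaigle, A., Hall, P. and Tang, C.Y. (2018). A frequency domain analysis of the error distribution from noisy high-frequency data. {\it Biometrika} 105.
\item Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
\item Dobrushin, R.L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. {\it Amer. Math. Soc. Transl. Ser. 2} 177.
\item Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} 33.
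\item Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. {\it Ann. Statist.} 38.
\item Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. {\it Ann. Statist.} 39.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Low, M.G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} 25.
\item Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. {\it Math. Methods Statist.} 18.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.} 34.
\item Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.
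\item Samb, R. (2012). Auxiliary results for ``Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals''. arXiv:1203.5648.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Ann. Statist.} 48.
\end{list}

\end{document}
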